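\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\mb}{\mathbf}

\begin{document}
\title[Convergence rates for noncommutative entries]{Dimension-free convergence rates of the spectral distributions of Wigner matrices with noncommutative entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n\times n$ Hermitian matrices whose entries are independent centered $d\times d$ matrices. The off-diagonal entries satisfy $\E yy^*=\E y^*y=\mb I_d$ and a fourth moment inequality, which holds for instance if they are bounded. The diagonal entries have bounded variance. Quaternion matrices are a case with $d=2$, but here $d$ may grow with $n$ at any speed. On compact subsets of $(-2,0)\cup(0,2)$ we prove a local semicircular law in mean down to the scale $n^{-1+\eta}$, and the rate $\E|F_n(x)-F(x)|=O(n^{-1+\eta})$, with constants independent of $d$. The origin cannot be included: if the entries are anticommuting imaginary units with random signs, the error near $0$ is at least $n^{-1/2}/4$. On the whole line we prove the rate $O(\sqrt{\log n/n})$, again uniformly in $d$.
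\end{abstract}
\maketitle

\section{Introduction and Main results}

The classical ensembles of random Hermitian matrices have real, complex or quaternion entries. In all three cases the empirical spectral distribution (ESD) $F_n$ tends to the semicircular law $F$, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. For quaternion entries with six moments, Yin and Bai \cite{YB} obtained the rate $O(n^{-1/2})$ for $\E F_n$, and the rates $O_p(n^{-2/5})$ and $O_{a.s.}(n^{-2/5+\eta})$ for $F_n$. Their only condition on the covariance of an off-diagonal entry is $\E\|y\|^2=1$. When $y$ is written as a $2\times2$ matrix, this says $\E yy^*=\E y^*y=\mb I_2$.

The same condition makes sense far beyond the quaternions. For every $p$ there are matrices $\mb i_1,\dots,\mb i_p$, of some order $d$, such that
\begin{equation}\label{units}
\mb i_a^*=-\mb i_a,\qquad \mb i_a^2=-\mb I_d,\qquad \mb i_a\mb i_b=-\mb i_b\mb i_a\quad(a\ne b).
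\end{equation}
A Clifford number $y=c_0\mb I_d+\sum c_a\mb i_a$ with real coefficients satisfies $yy^*=y^*y=(c_0^2+\dots+c_p^2)\mb I_d$. The cases $p=0,1,3,7$ give real numbers, complex numbers, quaternions, and octonions acting by left multiplication. This suggests a question. \emph{How does the rate of convergence depend on the algebra of the entries, and what rate holds for all algebras at once?}

For real and complex entries the rates are well understood. Bai \cite{Bai} obtained the first bounds. Under suitable moment conditions the rate is $O(n^{-1})$ for $\E F_n$ \cite{GT} and $O(n^{-1+\eta})$ for $F_n$ \cite{EYY}, and its exact order in the bulk is $\log n/n$ \cite{BLZ}. Limits of block matrices are described by operator-valued free probability \cite{ROBS}. Local laws are known for blocks of fixed order \cite{AEKN,EKN}, and for correlated entries under a mean-field lower bound on the covariance \cite{EKS}. Large blocks of general structure are treated by Banna and C\'ebron \cite{BC} and by Bandeira, Boedihardjo and van Handel \cite{BBH}, and free entries by Banna and Mai \cite{BM}. Their bounds on Stieltjes transforms contain high negative powers of $\Im z$, so they stop well above the scale $1/n$. We know of no earlier local law near that scale for general blocks with constants independent of $d$.

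Throughout the paper $\mb S_n=n^{-1/2}\mb Y_n=n^{-1/2}(y_{jk})_{n\times n}$, where $y_{jk}=y_{kj}^*$ are complex $d\times d$ matrices, independent for $j\le k$. We assume that for some $M\ge1$, in the order of Hermitian matrices,
\begin{itemize}
\item[(i)] $\E y_{jk}=0$ for all $j,k$;
\item[(ii)] $\E y_{jk}y_{jk}^*=\mb I_d$ for all $j\ne k$, and $\E y_{jj}^2\le M\mb I_d$;
\item[(iii)] $\E(y_{jk}Xy_{jk}^*)^2\le M\,\E y_{jk}X^2y_{jk}^*$ for all $j\ne k$ and all nonrandom Hermitian $X$.
\end{itemize}
Let $F_n$ be the ESD of the $nd\times nd$ matrix $\mb S_n$. The entries need not be identically distributed, and no relation between $d$ and $n$ is assumed. Our main result says that in the bulk, away from the origin, no algebra makes the exponent worse than it is for real numbers.

\begin{thm}\label{th1}
Suppose that (i)--(iii) hold, and let $c,\eta\in(0,1)$. Then
$$\sup_{c\le|x|\le2-c}\E|F_n(x)-F(x)|\le Cn^{-1+\eta},$$
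where $C$ depends only on $M$, $c$ and $\eta$.
\end{thm}

Near the origin the algebra does matter.

\begin{thm}\label{th2}
Let $n\ge3$ and let $\mb i_{jk}$, $j<k$, be $\binom n2$ units as in \eqref{units}. Put $y_{jj}=0$ and $y_{jk}=\pm\mb i_{jk}$ with independent fair signs. Then (i)--(iii) hold with $M=1$, and for every choice of signs the eigenvalues of $n\mb S_n^2$ are positive integers. Consequently, for $0\le k<n$,
$$\sup_{nx^2\le1}|F_n(x)-F(x)|\ge\frac1{4\sqrt n},\qquad
\sup_{k\le nx^2\le k+1}|F_n(x)-F(x)|\ge\frac1{16\sqrt{n(k+1)}},$$
and the same inequalities hold for $\E F_n$.
\end{thm}

Up to a factor $\sqrt{\log n}$, this example is the worst one.

\begin{thm}\label{th3}
Suppose that (i)--(iii) hold and $n\ge2$. There is an absolute constant $C$ such that
$$\sup_x|\E F_n(x)-F(x)|\le C\sqrt{M\log n/n}.$$
With probability at least $1-n^{-2}$, the same bound holds for $\sup_x|F_n(x)-F(x)|$.
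\end{thm}

Thus the exponent $1/2$ of \cite{YB} becomes the true exponent when the number of imaginary units is unrestricted.

\begin{remark}
Since $(yXy^*)^2\le\|y\|^2yX^2y^*$, condition (iii) holds if $\|y_{jk}\|^2\le M$ in operator norm. By the Cauchy--Schwarz inequality it also holds, with $M=M_0+3$, if $\E\|y_{jk}\|^4\le M_0$ and $y_{jk}$ is a linear combination of fixed matrices with independent centered real coefficients of kurtosis at most $M_0$.

We use (iii) only for $X=\mb I_d$ and for the real and imaginary parts of diagonal blocks of resolvents. For quaternion matrices these blocks are scalar \cite[Corollary 2.5]{YB}, so (iii) may be replaced by $\E\|y_{jk}\|^4\le M$. In particular, Theorems \ref{th1} and \ref{th3} hold under the assumptions of \cite{YB}.
\end{remark}

\begin{remark}
Wigner matrices with fermionic entries go back to Voiculescu \cite{V}, and Shlyakhtenko \cite{S} showed that strong convergence can fail for them. The relation between Clifford algebras and Casimir operators behind Theorem \ref{th2} is classical \cite{K}. Theorem \ref{th2} suggests that the worst rate near a bulk point $x$ is about $(\sqrt n+n|x|)^{-1}$. We do not prove the corresponding upper bound for intermediate $x$. Nor do we know whether Theorem \ref{th1} extends to $\pm2$, or whether the logarithm in Theorem \ref{th3} is needed.
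\end{remark}

Theorem \ref{th1} follows from a local law. Let $s_n$ and $s$ be the Stieltjes transforms of $F_n$ and $F$, and let $G_{jj}(z)$ be the diagonal blocks of $(\mb S_n-z)^{-1}$.

\begin{thm}\label{th4}
Under the conditions of Theorem \ref{th1}, let $z=u+iv$ with $c\le|u|\le2-c$ and $n^{-1+\eta}\le v\le2$. Then, with $C=C(M,c,\eta)$,
$$\E|s_n(z)-s(z)|\le\frac{Cn^\eta}{nv},\qquad
\frac1{nd}\sum_{j=1}^n\E\,\tr|G_{jj}(z)-s(z)\mb I_d|\le C\Big(\frac{n^\eta}{nv}\Big)^{1/2}.$$
\end{thm}

The diagonal blocks are no longer scalar, and they need not be close to $s$ in operator norm. For example, $\mb S_n$ may be a direct sum of so many independent sign matrices that every sign matrix is likely to occur. Hence neither the argument of \cite{YB} nor the usual continuity argument applies. We measure instead the hyperbolic distance from $G_{jj}$ to $s$ by a convex function. This function was used for the Anderson model on trees by Froese, Hasler and Spitzer \cite{FHS}, and in matrix form in \cite{FHH}. There are two new steps. Lemma \ref{avg} turns the defect in Jensen's inequality into a linear equation, with no smallness assumption. Lemma \ref{key} bounds the effect of a random row using only variances, by comparing different values of $\Im z$.

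\section{Main Tools and some lemmas}

For a square matrix of any order put $\tau X=d^{-1}\tr X$, $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/2i$. We write $|X|^2=X^*X$, $\|X\|_p=(\tau|X|^p)^{1/p}$, and $\|X\|$ for the operator norm. Scalars are identified with scalar matrices. Always $z=u+iv$ with $|u|\le2$ and $v>0$, and
$$w=z+s(z)=-1/s(z),\qquad\theta=\Im w,\qquad\kappa=4M/n,\qquad\delta=\kappa/(v\theta).$$
We may assume $\kappa\le1$, since otherwise the upper bounds are trivial. In this section $C$ denotes absolute constants.

For $j\neq k$ let $\Phi_{jk}(X)=\E y_{jk}Xy_{jk}^*$. This map is completely positive, unital and trace preserving, so it contracts $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Its adjoint is $\Phi_{kj}$.

For $I\subset\{1,\dots,n\}$ let $G^I$ be the resolvent of the principal block submatrix of $\mb S_n$ indexed by $I$, and let $g_j^I$ be its diagonal blocks. Given $j\in I$, put $J=I\setminus\{j\}$ and $h=n^{-1/2}(y_{jk})_{k\in J}$. Let $\E_j$ be the expectation over the $j$-th row of $\mb Y_n$. By Schur's formula $g_j^I=-f^{-1}$, where
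$$f=z-n^{-1/2}y_{jj}+hG^Jh^*.$$
We also write
$$\hat f=\E_jf=z+\frac1n\sum_{k\in J}\Phi_{jk}(g_k^J),\qquad\varepsilon=f-\hat f.$$

\subsection{Some auxiliary lemmas: Part I}
This part collects standard or elementary facts.

\begin{lemma}\label{sc}
We have $|s|<1$, $\Im s=|s|^2\theta$, $1-|s|^2=v/\theta$ and $|1-s^2|\ge|s|\theta$. If $v\le v'\le2$ and primes refer to $u+iv'$, then
$$v\le\theta\le\theta'\le3,\qquad\theta'/v'\le\theta/v,\qquad\theta'^2\le\theta^2+8v',\qquad|w'-w|\le2\theta'.$$
\end{lemma}
\begin{proof}
The first claims follow from $s=-1/w$, $\theta=v+\Im s$ and $1-s^2=-s(w+s)$. The ratio $\theta/v=1+\int|t-z|^{-2}dF(t)$ decreases in $v$. Since $z=w+1/w$ and $|w|\le4$ for $v\le2$, we have $\partial_v\theta=\Re(1-s^2)^{-1}\in(0,4/\theta]$. Finally, $z'-z=(w'-w)(1-ss')$ and $|1-ss'|\ge1-|s'|\ge v'/(2\theta')$.
\end{proof}

\begin{lemma}[A form of Pleijel's formula \cite{P}]\label{smooth}
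For $v_*>0$,
$$|F_n(u)-F(u)|\le\int_{v_*}^\infty|s_n-s|(u+iv)\,dv+Cv_*\big(\Im s+|s_n-s|\big)(u+iv_*).$$
\end{lemma}
\begin{proof}
With $x=(t-u)/v_*$ we have $\int_{v_*}^\infty\Re(t-z)^{-1}dv=\arctan x$ and
$$\Big|1_{\{x\le0\}}-\frac12+\frac{\arctan x}\pi+\frac x{\pi(1+x^2)}\Big|\le\frac C{1+x^2}.$$
Integrate against $dF_n(t)$ and $dF(t)$ and subtract.
\end{proof}

\begin{lemma}\label{rank}
We have $\|G^I-G^J\oplus0\|_1\le2/v$, and hence $\sum_{k\in J}\|g_k^I-g_k^J\|_1\le2/v$. Moreover, ${\rm P}(|F_n(x)-\E F_n(x)|>t)\le2e^{-nt^2/2}$.
\end{lemma}
\begin{proof}
By the block inversion formula the difference of resolvents has rank $d$, and its norm is at most $2/v$. Changing one block row and column changes $F_n(x)$ by at most $2/n$ \cite[Theorem A.43]{BS}, so the last claim is the bounded differences inequality \cite{M}.
\end{proof}

\begin{lemma}\label{taylor}
Let $\varphi\in C_c^\infty(\mathbb R)$, and let $X$ and $Y$ be Hermitian, with $X$ nonrandom and $Y$ bounded. Then
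$$\|\E\varphi(X+Y)-\varphi(X)\|\le C_\varphi(\|\E Y\|+\|\E Y^2\|),$$
where $C_\varphi$ depends only on $\varphi$.
\end{lemma}
\begin{proof}
For any random unitary $U$, the Cauchy--Schwarz inequality gives $\|\E YUY\|\le\|\E Y^2\|$. Apply Duhamel's formula once on each side of $e^{it(X+Y)}$. The remainder is an integral of terms $e^{it_1X}Ye^{it_2(X+Y)}Ye^{it_3X}$, so
$$\|\E e^{it(X+Y)}-e^{itX}\|\le|t|\,\|\E Y\|+t^2\|\E Y^2\|.$$
Now use Fourier inversion.
\end{proof}

For any $d\times d$ matrix $g$ with $B=\Im g>0$ and any number $\zeta$ with $\Im\zeta>0$, define
\begin{gather*}
P_\zeta(g)=(\Im\zeta)^{-1}B^{-1/2}(g-\zeta)(g-\zeta)^*B^{-1/2},\qquad\gamma_\zeta(g)=\tau P_\zeta(g),\\
K_\zeta(g)=(g-\zeta)(g-\bar\zeta)^{-1},\qquad Q_\zeta(g)=(\Im\zeta)^{-1}V^*B^{-1}V,
\end{gather*}
where $V$ is the $d\times2d$ matrix $(\Im\zeta,\ g-\Re\zeta)$. These quantities do not change when an increasing real affine map is applied to both $g$ and $\zeta$. We may therefore normalize $\zeta$ to $i$.

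\begin{lemma}\label{basic}
\begin{enumerate}
\item The nonzero eigenvalues of $Q_\zeta$ are the eigenvalues of $P_\zeta+2$. The eigenvalues of $|K_\zeta|^2$ are those of $P_\zeta(P_\zeta+4)^{-1}$.
\item $\|(g-\zeta)B^{-1/2}\|_2^2=\|B^{-1/2}(g-\zeta)\|_2^2=\gamma_\zeta(g)\Im\zeta$, and $\tau B\le(\gamma_\zeta(g)+2)\Im\zeta$.
\item $K_s(g_j^I)=(s/\bar s)K_w(f)$ and $\gamma_s(g_j^I)=\gamma_w(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\zeta=i$ and $g=A+iB$. Since $(g\mp i)(g\mp i)^*=1+gg^*\mp2B$,
\begin{equation}\label{P2}
P_i+2=B^{-1/2}(1+gg^*)B^{-1/2},\qquad\gamma_i(g)+2=\tau(B^{-1}+AB^{-1}A+B).
\end{equation}
Also $4(1-K_iK_i^*)^{-1}=|B^{-1/2}(g+i)|^2$, which has the eigenvalues of $P_i+4$. This proves (1). By \eqref{P2}, $\gamma_i(-g^*)=\gamma_i(g)$, and (2) follows. The first identity in (3) comes from $g_j^I-s=s\,g_j^I(f-w)$ and its analogue for $\bar s,\bar w$. The second then follows from (1).
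\end{proof}

\subsection{Some auxiliary lemmas: Part II}

\begin{lemma}\label{avg}
Let $g$ and $y$ be random $d\times d$ matrices, where $g$ takes finitely many values and $\Im g>0$. Assume $\E yy^*=1$ and $\E(y^*y\,|\,g)=1$. Put $a=\E ygy^*$ and $D=\E\gamma_\zeta(g)-\gamma_\zeta(a)$. Then $D\ge0$ and
$$\|\E yK_\zeta(g)y^*-K_\zeta(a)\|_1\le2D.$$
\end{lemma}
\begin{proof}
Take $\zeta=i$, $B=\Im g$, $b=\Im a$, and put
$$Z_\pm=(g\mp i)y^*-By^*b^{-1}(a\mp i).$$
Expanding the square gives
$$\E\|B^{-1/2}Z_\pm\|_2^2=\E\|B^{-1/2}(g\mp i)\|_2^2-\|b^{-1/2}(a\mp i)\|_2^2=D.$$
For the lower sign we used $\|B^{-1/2}(g+i)\|_2^2=\gamma_i(g)+4$.

Let $R_g=(g+i)^{-1}$, $R_a=(a+i)^{-1}$, $\Delta=gy^*-y^*a$ and $\Delta'=yg-ay$. Then $Z_+(a+i)-Z_-(a-i)=2i\Delta$, that is, $2i\Delta R_a=Z_+-Z_-K_i(a)$. Since $\|K_i(a)\|\le1$, we get $\E\|B^{-1/2}\Delta R_a\|_2^2\le D$. Replacing $g$ by $-g^*$ leaves $D$ unchanged and gives $\E\|R_a\Delta'B^{-1/2}\|_2^2\le D$.

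Now $R_gy^*=y^*R_a-R_g\Delta R_a$, $yR_g=R_ay-R_a\Delta'R_g$ and $\E y\Delta=0$. Therefore
$$\E yR_gy^*-R_a=\E R_a\Delta'R_g\Delta R_a.$$
As $\|B^{1/2}R_gB^{1/2}\|\le1$, the right side has $\|\cdot\|_1$ norm at most $D$. It remains to note that $K_i(g)=1-2iR_g$.
\end{proof}

\begin{lemma}\label{mom}
\begin{enumerate}
\item $\E_j(\varepsilon\varepsilon^*+\varepsilon^*\varepsilon)\le\kappa v^{-1}\Im\hat f$.
\item If $v\le2$ and $\rho_{\max}=30/(v\theta)$, then $\E_j\tau(P_w(f)+2-\rho_{\max})_+\le2\delta$. In particular, $\E_j\gamma_w(f)\le C/(v\theta)$.
\item Let $e_j=\tau\varepsilon$ for $I=\{1,\dots,n\}$. Then $\E|n^{-1}\sum_je_j|\le C\kappa(1+v^{-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $H$ be a Hermitian block matrix independent of the $j$-th row. Then $n(hHh^*-\E_jhHh^*)$ is the sum of the terms
$$y_{jk}H_{kk}y_{jk}^*-\Phi_{jk}(H_{kk}),\qquad y_{jk}H_{kl}y_{jl}^*+y_{jl}H_{lk}y_{jk}^*\quad(k<l).$$
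Products of distinct terms have mean zero. By (ii), (iii) and $(X+X^*)^2\le2XX^*+2X^*X$, the expected square of the sum is at most
$$M\sum_k\Phi_{jk}(H_{kk}^2)+2\sum_{k\ne l}\Phi_{jk}(H_{kl}H_{lk})\le2M\sum_k\Phi_{jk}((H^2)_{kk}).$$
Take $H=\Re G^J$ and $H=\Im G^J$, whose squares add up to $\Im G^J/v$. This gives
$$\E_j\big((\Re\varepsilon)^2+(\Im\varepsilon)^2\big)\le\frac Mn+\frac{2M}{nv}(\Im\hat f-v),$$
and (1) follows.

(2) Let $B=\Im f=v(1+hG^JG^{J*}h^*)$. Then $|B^{-1/2}hG^Jh^*|^2\le hh^*/v$. Also $hh^*\le2+(hh^*-\E hh^*)^2$. Hence
$$\theta^{-1}|B^{-1/2}(f-w)|^2\le\frac3{v\theta}\big(3+n^{-1}y_{jj}^2+(hh^*-\E hh^*)^2\big).$$
The left side has the eigenvalues of $P_w(f)$. Since $v\theta\le6$, and $\E\tau$ of each random term in the bracket is at most $M/n$, we obtain (2).

(3) We use the second moment form of fluctuation averaging; compare \cite{EYY}. For a fixed unit vector $x=(x_k)$, the vectors $y_{jk}x_k$ are independent and centered, with $\E|y_{jk}x_k|^2=|x_k|^2$ and $\E|y_{jk}x_k|^4\le M|x_k|^4$. So $\E|hx|^4\le4M/n^2$. The singular value decomposition then gives
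\begin{equation}\label{tn}
\E_j|\tau(hHh^*)|^2\le4Mn^{-2}\|H\|_1^2
\end{equation}
for every $H$ independent of the $j$-th row. For $j\ne k$, define $e_j^{(k)}$ as $e_j$ with $k$ removed from $I$. It does not depend on the $k$-th row, and $\E_je_j=\E_je_j^{(k)}=0$. Hence
$$\E e_j\bar e_k=\E(e_j-e_j^{(k)})(\bar e_k-\bar e_k^{(j)}).$$
Here $e_j-e_j^{(k)}=(1-\E_j)\tau(hHh^*)$ with $H=G^J-G^{J\setminus\{k\}}\oplus0$. By \eqref{tn} and Lemma \ref{rank}, $|\E e_j\bar e_k|\le CM(nv)^{-2}$. Finally, $\E|e_j|^2\le\kappa(1+v^{-2})$ by (1). Summing over $j,k$ proves (3).
\end{proof}

In the next two lemmas $v\le v'\le2$ and $z'=u+iv'$, and $w',\theta'$ are the values of $w,\theta$ at $z'$.

\begin{lemma}\label{har}
We have
\begin{gather}
Q_w(f(z))+1\le(v'/v)\big(Q_w(f(z'))+1\big),\label{h1}\\
P_w(f(z'))+2\le10(\theta'/\theta)\big(P_{w'}(f(z'))+2\big).\label{h2}
\end{gather}
The same inequalities hold for $\hat f$.
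\end{lemma}
\begin{proof}
Keep the centre $w$ fixed and normalize it to $i$. Both functions have the form $f(z)=c_1z+A+\int(t-z)^{-1}d\nu(t)$, with $c_1>0$, $A$ Hermitian and $\nu$ a positive matrix measure. With $B=\Im f$, the Cauchy--Schwarz inequality gives
$$2\Re(X^*(\partial_zf)Y)\le v^{-1}(X^*BX+Y^*BY).$$
Take $X=B^{-1}(1,f)$ and $Y=B^{-1}(1,f^*)$. For $Q=Q_i(f(z))$, direct calculation shows
$$\partial_vQ=-\Re(X^*(\partial_zf)Y),\qquad X^*BX=Q,\qquad Y^*BY=Q-2\Sigma,$$
where $\Sigma=\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$. Thus $v(Q-\Sigma)$ is nondecreasing in $v$. Since $\|\Sigma\|=1$, this proves \eqref{h1}.

Return to the original normalization and let $B=\Im f(z')$. From $|w-w'|\le2\theta'$ we get $\theta P_w\le2\theta'P_{w'}+8\theta'^2B^{-1}$. By \eqref{P2}, $\theta'B^{-1}\le P_{w'}+2$. This gives \eqref{h2}.
\end{proof}

\begin{lemma}\label{reg}
Let $\rho\ge\frac1{10}\max(1,v'/\theta)$. Put $N=\rho(\rho+Q_w(f(z')))^{-1}$, and define $\hat N$ in the same way from $\hat f(z')$. Then
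$$\|\E_jN-\hat N\|+\|\E_j(N-\hat N)^2\|\le C\omega(\rho,v'),\qquad
\omega(\rho,v')=\frac\kappa{v'}\min\Big(\frac\rho\theta,\frac1{v'}\Big).$$
\end{lemma}
\begin{proof}
Normalize $w$ to $i$ and evaluate everything at $z'$. Put $B=\Im f$, $b=\Im\hat f$, $\sigma=v'/\theta$ and $\delta'=\kappa/(v'\theta)$. Then $B\ge\sigma$ and $\E_j(\varepsilon\varepsilon^*+\varepsilon^*\varepsilon)\le\delta'b$.

Let $V=(1,f)$ and $W=\rho B+VV^*\ge1+\rho\sigma$, so that $N=1-V^*W^{-1}V$. Define $\hat V,\hat W$ from $\hat f$, and put $U=\hat W^{-1}\hat V$ and $\mathcal E=V-\hat V=(0,\varepsilon)$. Then
$$\rho U^*bU\le1,\qquad\hat V\hat N=\rho bU.$$
If $N_1,N_2$ are the block rows of $\hat N$, the second relation reads $N_1+\hat fN_2=\rho bU$. Multiply it by $N_2^*$ and take imaginary parts. For $t=\|b^{1/2}N_2\|$ this gives $t^2\le t\sqrt\rho+1$, so $t^2\le\rho+2$. Consequently,
$$\E_j|\mathcal E\hat N|^2\le\delta'(\rho+2),\qquad\E_j|\mathcal E^*U|^2\le\delta'/\rho,\qquad\E_j|\rho(\Im\varepsilon)U|^2\le\delta'\rho.$$
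Put $Z=V-WU=\mathcal E\hat N-V\mathcal E^*U-\rho(\Im\varepsilon)U$. Since $\|W^{-1/2}V\|\le1$,
$$\E_j|\mathcal E^*U|^2+\E_jZ^*W^{-1}Z\le C\delta'\Big(\frac{\rho+1}{1+\rho\sigma}+\frac1\rho\Big)\le C\delta'\min(\rho,\sigma^{-1})=C\omega(\rho,v').$$
From $W^{-1}V=U+W^{-1}Z$ we obtain
$$N-\hat N=-\mathcal E^*U-V^*W^{-1}Z=-\mathcal E^*U-U^*Z-Z^*W^{-1}Z.$$
The first form gives $(N-\hat N)^2\le2|\mathcal E^*U|^2+2Z^*W^{-1}Z$. The second gives $\E_jN-\hat N=\E_j|\mathcal E^*U|^2-\E_jZ^*W^{-1}Z$. The lemma follows.
\end{proof}

Given $v\le2$, let $v_m=2^mv$, and let $z_m,w_m,\theta_m$ correspond to $u+iv_m$. Sums over $m$ run over all $m\ge0$ with $v_m\le2$. Put
$$\rho_m=2^m\theta_m/\theta,\qquad\ell_m=\min(\theta_m^2/\theta^2,\ \theta_m/v_m).$$

\begin{lemma}\label{key}
For $v\le2$,
$$\E_j\gamma_w(f(z))-\gamma_w(\hat f(z))\le C\sum_m\Big(\delta\ell_m+\min(\rho_m,4^m\delta\ell_m)\,\gamma_{w_m}(\hat f(z_m))\Big).$$
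\end{lemma}
\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1/8)$ and equal to $1$ on $[0,1/20]$. By scaling, $\int_0^\infty\chi(\rho/(\rho+q))\,d\rho=c_0q$ for $q\ge0$, with $c_0>0$. Let $N,\hat N$ be the matrices of Lemma \ref{reg} at the point $z$ with parameter $\rho$. By Lemma \ref{basic}(1),
$$c_0\big(\E_j\gamma_w(f)-\gamma_w(\hat f)\big)=\int_0^\infty\psi(\rho)\,d\rho,\qquad\psi(\rho)=\E_j\tau\chi(N)-\tau\chi(\hat N).$$

Three ranges of $\rho$ are immediate. For $\rho\le1/10$ we have $\psi=0$, because $Q_w$ has $d$ zero eigenvalues and $d$ eigenvalues at least $2$. For $1/10\le\rho\le30$, Lemmas \ref{taylor} and \ref{reg} give $|\psi|\le C\delta$. The integral over $\rho\ge\rho_{\max}$ is at most $2\delta$ by Lemma \ref{mom}(2), since $\chi(\rho/(\rho+q))=0$ for $\rho\ge q$. As $\ell_0=1$, these contributions are of the required size.

We have $\rho_0=1$ and $\rho_{m+1}\le4\rho_m$, and the last $\rho_m$ is at least $1/(v\theta)$. So the intervals $[30\rho_m,120\rho_m]$ cover the remaining range. Take $\rho$ in the $m$-th interval. Let $N',\hat N'$ be the matrices of Lemma \ref{reg} at the point $z_m$ with parameter $\rho'=2^{-m}\rho\ge30\theta_m/\theta$. By \eqref{h1},
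$$N\ge N'/2,\qquad\hat N\ge\hat N'/2.$$
Let $\Pi$ be the spectral projection of $Q_w(\hat f(z_m))$ on $(\rho',\infty)$. It does not depend on the $j$-th row. By \eqref{h2}, its rank is at most the number of eigenvalues of $P_{w_m}(\hat f(z_m))$ above $1$. Thus
$$\tau\Pi\le\gamma_{w_m}(\hat f(z_m)).$$
Since $\hat N'+\Pi\ge1/2$, we have $\hat N+\Pi\ge1/4$ and $N+\Pi\ge\frac14+\frac12(N'-\hat N')$. Hence $\chi(\hat N+\Pi)=0$. By the min-max principle and Lemma \ref{reg},
$$\E_j\tau\chi(N+\Pi)\le16\,\E_j\|N'-\hat N'\|_2^2\le C\omega(\rho',v_m).$$
Now apply the identity
$$\tau\chi(X)=\tau\chi(X+\Pi)-\int_0^1\tau\big(\Pi\chi'(X+t\Pi)\big)dt$$
to $X=N$ and to $X=\hat N$. By Lemmas \ref{taylor} and \ref{reg},
$$\|\E_j\chi'(N+t\Pi)-\chi'(\hat N+t\Pi)\|\le C\min(1,\omega(\rho,v)).$$
Therefore
$$\psi(\rho)\le C\omega(\rho',v_m)+C\min(1,\omega(\rho,v))\,\gamma_{w_m}(\hat f(z_m)).$$
The definitions give $\rho_m\omega(\rho',v_m)\le C\delta\ell_m$ and $\rho_m\omega(\rho,v)\le C4^m\delta\ell_m$. Integrating in $\rho$ and summing over $m$ completes the proof.
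\end{proof}

Fix $u$. Let $\langle\cdot\rangle_r$ denote expectation followed by the average over all pairs $(I,j)$ with $|I|=r$ and $j\in I$. Define
$$\Gamma_r(v)=\langle\gamma_s(g_j^I)\rangle_r,\qquad\mu=1-\frac{r-1}n,\qquad a=\frac1n\sum_{k\in J}\Phi_{jk}(g_k^J)+\mu s.$$
Conditionally on $G^J$, choose $k$ uniformly in $\{1,\dots,n\}$. Let $(g,y)=(g_k^J,y_{jk})$ if $k\in J$, and $(g,y)=(s,1)$ otherwise. Lemma \ref{avg} then applies to $a$, with
$$D=\frac1n\sum_{k\in J}\gamma_s(g_k^J)-\gamma_s(a)\ge0.$$
For $r\ge2$ put $D_r=\Gamma_{r-1}-|s|^2\langle\gamma_s(a)\rangle_r$. Since $J$ is a uniform subset of size $r-1$, we have
\begin{equation}\label{Dr}
\langle\gamma_s(a)+D\rangle_r\le\Gamma_{r-1},\qquad D_r\ge\langle D\rangle_r,\qquad D_r\ge\frac v\theta\,\Gamma_{r-1}.
\end{equation}

\begin{lemma}\label{rec}
If $r\ge2$ and $2\mu\le v\le2$, then
$$\Gamma_r(v)+D_r(v)\le\Gamma_{r-1}(v)+\frac{2\mu^2}{v\theta}+C\sum_m\Big(\delta\ell_m+\min(\rho_m,4^m\delta\ell_m)\Gamma_{r-1}(v_m)\Big).$$
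\end{lemma}
\begin{proof}
The function $\tau(X^*B^{-1}X)=\sup_Y\tau(2\Re(Y^*X)-Y^*BY)$ is subadditive in $(X,B)$ and decreasing in $B$. We have $\hat f-w=(a-s)-\mu s$ and $\Im\hat f\ge\Im a+v/2$. Hence
\begin{equation}\label{mean}
\gamma_w(\hat f)\le|s|^2\gamma_s(a)+\frac{2\mu^2}{v\theta}.
\end{equation}
At $z_m$ this gives $\langle\gamma_{w_m}(\hat f(z_m))\rangle_r\le\Gamma_{r-1}(v_m)+4^{-m}$. Insert this bound and \eqref{mean} into Lemma \ref{key}, and use Lemma \ref{basic}(3).
\end{proof}

\begin{lemma}\label{st}
For $v\le2$,
\begin{gather}
\E|s_n-s|\le\frac1n\sum_j\E\|G_{jj}-s\|_1\le\theta\big(\Gamma_n+\sqrt{2\Gamma_n}\big),\label{s1}\\
\E|s_n-s|\le\Gamma_n+C\delta.\label{s2}
\end{gather}
For $v\ge2$, $\E|s_n-s|\le C\kappa v^{-2}$.
\end{lemma}
\begin{proof}
H\"older's inequality and Lemma \ref{basic}(2) give $\|g-s\|_1\le\Im s\sqrt{\gamma_s(g)(\gamma_s(g)+2)}$, and \eqref{s1} follows. Next, for $I=\{1,\dots,n\}$,
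$$G_{jj}-s=s^2(f-w)-s^2(f-w)f^{-1}(f-w).$$
With $B=\Im f$ we have $\|B^{1/2}f^{-1}B^{1/2}\|\le1$. So $\tau$ of the last term has modulus at most $|s|^2\theta\gamma_w(f)$. By Lemma \ref{rank}, $\tau(f-w)=s_n-s+e_j+O(1/(nv))$. Average over $j$, and use Lemma \ref{mom}(3) and $|1-s^2|\ge|s|\theta$. For all $v>0$ we get
\begin{equation}\label{s3}
\E|s_n-s|\le|s|\big(\Gamma_n+C\kappa(1+v^{-1})/\theta\big),
\end{equation}
which proves \eqref{s2}.

For $v\ge2$, let $x_r$ be the maximum of $(\E\|f-w\|_2^2)^{1/2}$ over the pairs $(I,j)$ with $|I|=r$, and let $x_0=0$. We have $\|g_j^I-s\|_2\le\|f-w\|_2/4$ and
$$f-w=\varepsilon-\mu s+\frac1n\sum_{k\in J}\Phi_{jk}(g_k^J-s).$$
Thus $x_r\le\sqrt{2\kappa}+(n-r+1)/n+x_{r-1}/4$, so $x_n\le C\sqrt\kappa$ and $\Gamma_n\le C\kappa v^{-2}$. Insert this into \eqref{s3} and use $|s|\le1/v$ and $\theta\ge v$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th4}]
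Constants may now depend on $M,c,\eta$, and we may assume that $n$ is large. In the given domain $\theta$ and $\Im s$ are bounded below. Hence $\ell_m\le C$, $\rho_m\le C2^m$ and $\delta\le C/(nv)$. Let $L=\lceil\log n\rceil$ and consider $n-3L^2<r\le n$. Then $2\mu\le v$ and $\mu^2\le1/n$, so Lemma \ref{rec} gives
\begin{equation}\label{A}
D_r(v)\le\Gamma_{r-1}(v)-\Gamma_r(v)+\frac{CL}{nv}+C\sum_m2^m\min\Big(1,\frac{2^m}{nv}\Big)\Gamma_{r-1}(v_m).
\end{equation}
Put $p_r(v)=\langle\|K_s(g_j^I)\|_2^2\rangle_r$. We shall prove
\begin{gather}
p_r(v)\le CD_r(v)+\frac C{nv},\label{B}\\
\Gamma_r(v)\le C\sum_m2^mp_r(v_m)+\frac C{nv}.\label{C}
\end{gather}

For \eqref{B}, consider the six matrices
$$K_w(f),\quad K_w(\hat f),\quad K_w(z+a),\quad K_s(a),\quad
\frac1n\sum_{k\in J}\Phi_{jk}(K_s(g_k^J)),\quad\frac1n\sum_{k\in J}\Phi_{jk}(K_s(g_k^I)).$$
We bound $\langle\|\cdot\|_2^2\rangle_r$ for each of the five consecutive differences.
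\begin{enumerate}
\item The first is $2i\theta(f-\bar w)^{-1}\varepsilon(\hat f-\bar w)^{-1}$. Lemma \ref{mom}(1) gives the bound $4\delta$.
\item Since $z+a-\hat f=\mu s$, the second has operator norm at most $2\mu/\theta$. This gives $C/n$.
\item The third is $-2ivK_s(a)(a-\bar s+2iv)^{-1}$. By Lemma \ref{basic}(1) and \eqref{Dr}, it gives at most $(v/\theta)^2\Gamma_{r-1}\le D_r$.
\item The fourth has operator norm at most $2$, and $\|\cdot\|_1$ norm at most $2D$ by Lemma \ref{avg}. This gives $4D_r$.
\item The fifth has operator norm at most $2$. Its $\|\cdot\|_1$ norm is at most $C/(nv)$, by Lemma \ref{rank} and $\|K_s(g)-K_s(g')\|_1\le2\|g-g'\|_1/\Im s$. This gives $C/(nv)$.
\end{enumerate}
For fixed $I$, let $X_j=K_s(g_j^I)$ and $(TX)_j=n^{-1}\sum_{k\in I\setminus\{j\}}\Phi_{jk}(X_k)$. By Lemma \ref{basic}(3), we have shown
$$\big\langle\|(\bar s/s)X_j-(TX)_j\|_2^2\big\rangle_r\le CD_r+C/(nv).$$
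The operator $T$ is self-adjoint for the inner product $\sum_{j\in I}\tau(X_j^*Y_j)$. Hence $(\bar s/s-T)^{-1}$ has norm at most $|\Im(\bar s/s)|^{-1}$. From $z=-s-1/s$ we get
$$|\Im(\bar s/s)|=\frac{2|u|\,\Im s}{1+|s|^2}\ge c\,\Im s.$$
This proves \eqref{B}. It is the only place where the origin is excluded.

For \eqref{C}, write $\gamma_w(f)=\int_0^\infty\tau1_{(t,\infty)}(P_w(f))\,dt$. By Lemma \ref{basic}(1), the range $t\le31$ contributes at most $35\|K_w(f)\|_2^2$. The range $t\ge\rho_{\max}$ contributes at most $2\delta$ in expectation. For $31\rho_m\le t\le124\rho_m$, Lemma \ref{har} bounds the integrand by
$$\tau1_{(1,\infty)}\big(P_{w_m}(f(z_m))\big)\le5\|K_{w_m}(f(z_m))\|_2^2.$$
These intervals cover the remaining range, and \eqref{C} follows.

We now sum over $r$. Let $q=1-1/L$ and
$$\tilde\Gamma=\sum_{n-3L^2<r\le n}q^{n-r}\Gamma_r,\qquad\tilde p=\sum_{n-3L^2<r\le n}q^{n-r}p_r.$$
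We have $q^{3L^2}\le n^{-3}$, and $\Gamma_r(v)\le C/v$ for all $r$ by Lemma \ref{mom}(2). Therefore
$$\sum_{n-3L^2<r\le n}q^{n-r}\Gamma_{r-1}(v)\le q^{-1}\tilde\Gamma(v)+\frac C{nv}.$$
Combining this with \eqref{A} and \eqref{B} gives
$$\tilde p(v)\le\frac CL\tilde\Gamma(v)+\frac{CL^2}{nv}+C\sum_m2^m\min\Big(1,\frac{2^m}{nv}\Big)\tilde\Gamma(v_m).$$
Let $\alpha=\eta/2$, and let $A$ be the supremum of $v^{1+\alpha}\tilde\Gamma(v)$ over $[n^{-1+\eta},2]$, which is finite. Since $\sum_m2^{-m\alpha}\min(1,2^m/(nv))\le C(nv)^{-\alpha}$,
$$v^{1+\alpha}\tilde p(v)\le C(L^{-1}+n^{-\alpha\eta})A+CL^2/n.$$
By \eqref{C} and the convergence of $\sum2^{-m\alpha}$, the number $A$ satisfies the same bound with a larger $C$. For large $n$ it follows that $A\le CL^2/n$. Hence
$$\Gamma_n(v)\le\tilde\Gamma(v)\le\frac{CL^2}{nv^{1+\alpha}}\le\frac{Cn^\eta}{nv}.$$
The theorem now follows from \eqref{s1} and \eqref{s2}.
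\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take expectations in Lemma \ref{smooth} with $v_*=n^{-1+\eta/2}$. Use Theorem \ref{th4} with $\eta/2$ in place of $\eta$ for $v\le2$, and Lemma \ref{st} for $v\ge2$. The resulting bound is $Cn^{-1+\eta/2}(1+\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Constants are again absolute. Put $t=(C_0\kappa\log n)^{1/2}$ with a large constant $C_0$. We may assume $t\le1/2$. Fix $|u|\le2$, and for $t\le v\le2$ define
$$\xi(v)=\frac{t^2}{v^2\theta},\qquad\Gamma^*(v)=\xi(v)+\xi(v)^2.$$
We claim that if $\mu\le t/10$ and $\Gamma_{r-1}\le\Lambda\Gamma^*$ on $[t,2]$ for some $\Lambda\ge1$, then
\begin{equation}\label{step}
\Gamma_r\le(1-t/6)\Lambda\Gamma^*\quad\text{on }[t,2].
\end{equation}

First, $\ell_m\le12/\theta$. This is clear if $\theta_m\le2\theta$, and otherwise Lemma \ref{sc} gives $8v_m\ge\frac34\theta_m^2$. Second, $\xi(v_m)\le1/\theta_m$ implies $\Gamma^*(v_m)\le4\xi(v_m)/\theta_m$, so
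$$4^m\ell_m\Gamma^*(v_m)\le4\xi(v)/\theta.$$
There are at most $C\log n$ values of $m$. Hence the last term in Lemma \ref{rec} is at most
$$C\log n\cdot\frac\delta\theta(1+\Lambda\xi)\le\frac C{C_0}\,\frac v\theta\,\Lambda\Gamma^*\le\frac v{4\theta}\Lambda\Gamma^*.$$
Also $2\mu^2/(v\theta)\le v\Gamma^*/(4\theta)$. Using the last inequality of \eqref{Dr}, we obtain $\Gamma_r\le(1-v/(2\theta))\Lambda\Gamma^*$. This proves \eqref{step}.

By Lemma \ref{mom}(2), $\Gamma_r\le n\Gamma^*$ for all $r$ if $C_0$ is large. The condition $\mu\le t/10$ holds for the last $\lfloor nt/10\rfloor$ values of $r$, and $(1-t/6)^{\lfloor nt/10\rfloor}\le1/n$. Iterating \eqref{step} therefore gives $\Gamma_n\le\Gamma^*$.

Choose $v_*\in[t,2]$ with $v_*\Im w(u+iv_*)=3t$. For $v_*\le v\le2$ we have $\xi\le1/3$ and $\delta\le\xi$. By \eqref{s1} and \eqref{s2},
$$\E|s_n-s|\le C\min(\xi,\theta\sqrt\xi)\le C(\theta\xi)^{2/3}=C(t/v)^{4/3}.$$
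Together with the bound for $v\ge2$, this shows that the integral in Lemma \ref{smooth} has expectation at most $Ct$. So does the boundary term, because $\Im s+\E|s_n-s|\le C\theta$ at $v_*$. Thus $\E|F_n(u)-F(u)|\le Ct$ for $|u|\le2$, and by monotonicity for all $u$.

Finally, let $x_0=-2,\dots,x_n=2$ satisfy $F(x_k)=k/n$. Then
$$\sup_x|F_n(x)-F(x)|\le\max_k|F_n(x_k)-F(x_k)|+1/n.$$
By Lemma \ref{rank}, $|F_n(x_k)-\E F_n(x_k)|\le4\sqrt{\log n/n}$ for all $k$, outside an event of probability at most $2(n+1)n^{-8}\le n^{-2}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The off-diagonal entries are unitary and symmetrically distributed, so (i)--(iii) hold with $M=1$. For every choice of signs, $y_{kj}=-y_{jk}$ and
$$y_{ab}y_{pq}+y_{pq}y_{ab}=2(\delta_{aq}\delta_{bp}-\delta_{ap}\delta_{bq}),$$
where $\delta_{ab}$ is the Kronecker symbol. Write $\mb Y_n^2=n-1+2(L_{jl})_{n\times n}$. Then $L_{jj}=0$, and for $j\ne l$,
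$$L_{jl}=\frac12\sum_{k\ne j,l}y_{jk}y_{kl}=-L_{lj}=-L_{jl}^*,\qquad\|L_{jl}\|\le\frac{n-2}2.$$
The anticommutation relations give
\begin{equation}\label{com}
[L_{jl},y_{pq}]=\delta_{lp}y_{jq}-\delta_{jp}y_{lq}+\delta_{lq}y_{pj}-\delta_{jq}y_{pl}.
\end{equation}
Let $A_{jl}$ be the $n\times n$ matrix with $1$ in position $(j,l)$, $-1$ in position $(l,j)$ and zeros elsewhere. Equation \eqref{com} says that $A_{jl}\otimes1+1\otimes L_{jl}$ commutes with $\mb Y_n$. It then commutes with $\mb Y_n^2$, so \eqref{com} also holds with every $y$ replaced by $L$. These are the commutation relations of the $A_{jl}$. Hence $\pi(A_{jl})=L_{jl}$ defines a representation of $\mathfrak{so}(n)$.

We recall three standard facts \cite{Kn}.
\begin{itemize}
\item The coordinates $\lambda_k$, $1\le k\le n/2$, of a highest weight of $\pi$ belong to $\frac12\mathbb Z$, and $\lambda_k$ is an eigenvalue of $\pm i\pi(A_{2k-1,2k})$.
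\item The Casimir operator $\mathcal C_\pi=-\sum_{j<l}\pi(A_{jl})^2$ equals $\sum_k\lambda_k(\lambda_k+n-2k)$ on an irreducible component of highest weight $\lambda$.
\item In the tensor product of that component with $\mathbb C^n$, each highest weight is $\lambda$ or differs from $\lambda$ by $\pm1$ in one coordinate.
\end{itemize}
The Casimir operator of $\mathbb C^n$ equals $n-1$, so
$$\mb Y_n^2=n-1+2\sum_{j<l}A_{jl}\otimes L_{jl}=2(n-1)+1\otimes\mathcal C_\pi-\mathcal C_{\mathbb C^n\otimes\pi}.$$
Each eigenvalue of $\mb Y_n^2$ is therefore one of the integers
$$2n-2,\qquad n+2k-3-2\lambda_k,\qquad3n-2k-3+2\lambda_k.$$
All of them are at least $1$, because $2|\lambda_k|\le n-2$.

It follows that $F_n$ and $\E F_n$ are constant on $(-n^{-1/2},n^{-1/2})$ and on each interval $(\sqrt{k/n},\sqrt{(k+1)/n})$. The latter has length at least $\frac12(n(k+1))^{-1/2}$. The density of $F$ exceeds $1/4$ on $[-1,1]$, so on a subinterval of length $l$ the uniform distance from $F$ to any constant is at least $l/8$. This gives both inequalities.
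\end{proof}

\end{document}
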